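\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vt}{\vartheta}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\LARGE\bf A fourth-power law for maintaining automated DR devices\\
with drifting meter clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Utilities must infer from noisy meter readings that an automated demand
response device (ADR) has failed. Abad and Iyengar allow the meter clock to
disagree with the utility's clock, and treat the mismatch as a fresh unknown
at every demand response (DR) event. A clock, however, carries its error from
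one event to the next. We ask how much the utility loses when the mismatch
performs a random walk. For a small failure probability $p$, the minimal loss
is proportional to $p\log(1/p)/I$, where $I$ is an information rate. Our main
result is that, at low signal-to-noise ratio $\rho$,
\[
 I=(1+O(\rho))\Big(\frac{\vt}{2L}+\frac{\vt^2}{24\kappa}\Big),
\]
uniformly in the number $L$ of possible mismatches and in the shape of the load
response. Here $\kappa$ is the variance of a clock step. The explicit quantity
$\vt$ has order $\rho$ if the ADR sheds load, and order $\rho^2$ if it only
shifts load. For large $L$, the time needed to notice a failure therefore grows
as $\rho^{-2}$ under shedding and as $\rho^{-4}$ under shifting, against
$\rho^{-1}$ for a constant mismatch. Policies that forget the clock between
events lose a further factor that grows linearly in $L$. The result also gives
the sharp high-temperature free energy of a directed polymer whose Gaussian
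environment has a covariance that sums to zero.
\end{abstract}

\section*{Nomenclature}
\subsection*{Indices}
\noindent\begin{tabular}{p{1.5cm}l}
$t$ & Index of DR events\\
$x$ & Point of the cycle $\Z_L=\Z/L\Z$, at cyclic distance $|x|$ from $0$\\
$\theta$ & Frequency in $(2\pi/L)\Z\cap(-\pi,\pi]$\\
$j,k$ & Indices of replicas
\end{tabular}

\subsection*{Constants and parameters}
\noindent\begin{tabular}{p{1.5cm}l}
$D$, $M$ & Numbers of ADRs and of repair crews\\
$\lambda$, $c$ & Costs of a missed DR event and of a crew visit\\
$p$ & Probability of failure between two events\\
$L$, $m$ & Number of readings per event, and length of the load response\\
$\rho$ & Signal-to-noise ratio (SNR) of one event\\
$\kappa$ & Variance of a clock step\\
$I$, $\vt$ & Information rate and effective SNR
\end{tabular}

\subsection*{Variables}
\noindent\begin{tabular}{p{1.5cm}l}
$s_t$, $b_t$ & ADR state, and belief that the ADR is operational\\
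$\delta_t$, $\xi_t$ & Clock mismatch and its increment\\
$r_t$ & Relative magnitude of the load response
\end{tabular}

\subsection*{Functions}
\noindent\begin{tabular}{p{1.5cm}l}
$\phi$, $R$ & Shape of the load response, and $\rho$ times its autocorrelation\\
$Z_n$ & Likelihood ratio of $n$ events\\
$\one_x$ & Indicator of, or point mass at, $x$\\
$\hat F$ & Fourier transform $\hat F(\theta)=\sum_xF(x)e^{-\mathrm{i}\theta x}$
\end{tabular}

\section{Introduction}
A demand response (DR) program pays customers to lower or postpone their
consumption on request. The request is usually carried out by an automated DR
device (ADR). Many of these devices cannot report their own failure, so the
utility has to look for the expected response in the meter data and send a crew
when it appears to be missing. Abad and Iyengar~\cite{AI} model this as a
partially observed maintenance problem. One feature of their model is a
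mismatch between the clocks of the meter and of the utility, which makes the
position of the response in the data uncertain. Their experiments suggest that
this costs more than uncertainty about the size of the response.

In~\cite{AI} the mismatch has the same uniform prior at every event. The error
of a free-running clock, on the other hand, accumulates. It may eventually be
large, but it changes little between consecutive events. In this paper we ask
what such a drifting clock costs the utility. The answer depends on a
distinction that plays no role when the clocks agree: whether the ADR
\emph{sheds} load, or only \emph{shifts} it, so that the dip in consumption is
repaid by an equal rebound.

We first show that, when failures are rare, the minimal long-run loss per ADR
is $(1+o(1))\lambda p\log(1/p)/I$ and is attained by a belief threshold policy
(Theorem~\ref{thm:loss}). Here $I$ is the Kullback--Leibler rate of the
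readings of a failed ADR relative to those of an operational one. This step
adapts the classical arguments of quickest detection~\cite{Shi,Lai} to repeated
failures and shared crews; see~\cite{FT} for hidden Markov observations. That
theory leaves $I$ unevaluated, as the Lyapunov exponent of a product of random
$L\times L$ matrices.

Our main result, Theorem~\ref{thm:rate}, evaluates $I$ at low SNR with relative
error $O(\rho)$. The error is uniform in $L$ and in the shape of the response,
so one formula covers shedding, shifting and every partial rebound.
Table~\ref{tab} lists the resulting orders of magnitude.

\begin{table}[h]
\centering
\begin{tabular}{l|cc}
 & Load is shed & Load is shifted\\ \hline
Constant mismatch, known or unknown & $\rho^{-1}$ & $\rho^{-1}$\\
Drifting mismatch, best policy & $\min\{L\rho^{-1},\rho^{-2}\}$
   & $\min\{L\rho^{-2},\rho^{-4}\}$\\
Drifting mismatch, best event-by-event policy & $L\rho^{-1}$ & $L\rho^{-2}$
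\end{tabular}
\caption{Order, at low SNR, of the coefficient of $\lambda p\log(1/p)$ in the
loss.}
\label{tab}
\end{table}

Detection of a random path in Gaussian noise was studied in~\cite{ACHZ}. For a
response that occupies a single reading, Agaskar and Lu~\cite{AL} identify $I$
as an error exponent. They give the bounds $\rho/(2L)\le I\le\rho/2$, and a
further lower bound that vanishes below a threshold SNR. The likelihood ratio
in such problems is known to be the partition function of a directed polymer;
see, e.g.,~\cite{KL}. In that language $-I$ is the free energy at inverse
temperature $\beta=\sqrt\rho$. On the line it has order $\beta^4$ for
nonnegative integrable covariances~\cite{Lac}, and Nakashima~\cite{Nak} found
the constant for independent environments; see~\cite{CRW} for a recent account.
The closest work is that of Brunet, Gu and Komorowski~\cite{BGK}. They prove
the formula $\beta^2/(2L)+\beta^4/24$, predicted in~\cite{BD}, for space-time
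white noise on a circle. For smooth nonnegative covariances they expand the
free energy in $\beta$ with $L$ fixed.

For a fixed response with a net load-shed, our formula is the one that these
results lead one to expect. Load shifting lies outside them, since the
covariance then changes sign and sums to zero. We show that the free energy on
the line has order $\beta^8$ in this case, and find the constant
(Corollary~\ref{cor:line}). To our knowledge this law and the uniform crossover
to it are new. The underlying mechanism, in which a nonlinearity generates a
new effective noise, has appeared in finite-time scaling limits of stochastic
equations~\cite{Hai,GT}.

The proof uses no scaling limit. We test the unnormalized filter against an
auxiliary Gaussian field, and obtain functionals whose drift can be bounded in
\emph{every} state of the filter. The drift is expanded by the Gaussian
interpolation of spin glass theory~\cite{Tal}. The constant $1/24$ comes from a
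three-point identity familiar from the Bethe ansatz~\cite{Kar}.

\section{ADR maintenance with a drifting clock}
\label{sec:model}
The utility has $D$ independent, statistically identical ADRs, all initially
operational. Before each DR event it may visit at most $M\ge1$ of them. A visit
costs $c>0$ and leaves the ADR operational. An operational ADR fails between
two events with probability $p$, and then stays failed until it is visited.
Each event spent in the failed state costs $\lambda>0$. The \emph{loss} of a
policy is the upper limit, as $T\to\infty$, of the expected cost of the first
$T$ events divided by $DT$.

Fix one ADR, and let $s_t=1$ if it is operational during event $t$ and $s_t=0$
otherwise. The readings for an event are indexed by the meter's time of day, a
point of $\Z_L$ with $L\ge\max\{m,2\}$. The response has a shape $\phi$
supported on $\{1,\dots,m\}$, with $\sum_x\phi(x)^2=1$. The load is
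\emph{shifted} if $\sum_x\phi(x)=0$, and \emph{shed} if $\sum_x\phi(x)>0$. The
vector of readings is
\begin{equation}
 \mathbf{x}_t=\mathbf{y}-s_t\nu_0r_t\,\phi(\cdot-\delta_t)
 +\sigma\boldsymbol{\varepsilon}_t,
 \qquad \delta_t=\delta_{t-1}+\xi_t \pmod L .
\end{equation}
Here $\mathbf y$ is the known baseline, the $\boldsymbol\varepsilon_t$ are IID
standard normal vectors, the $\xi_t$ are IID integers, and the $r_t$ are IID
with $\E r_t=1$ and $|r_t|\le\bar r$. These sequences, the failures and
$\delta_0$ are independent, and their laws are known. The SNR is
$\rho=\nu_0^2/\sigma^2$.

The model in~\cite{AI} has a rectangular $\phi$. Apart from the drift and the
general shape, we depart from it by taking time of day to be cyclic, the
magnitude to be bounded rather than normal, and the costs to be averaged rather
than discounted.

\subsection{Information rate}
Let $W_t(x)=\nu_0\sigma^{-2}\,\phi(\cdot-x)^\top(\mathbf y-\mathbf x_t)$. For a
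failed ADR the $W_t$ are IID centered Gaussian fields with covariance
$R(x-x')$, where
\[
 R(x)=\rho\sum_{x'\in\Z_L}\phi(x')\phi(x'+x),\qquad R(0)=\rho,\qquad
 \hat R=\rho|\hat\phi|^2 .
\]
Write $\Pp_0$ for the law of the readings of a failed ADR. If $\delta_0$ has
law $\pi$, then the readings from $n$ events of an operational ADR have density
\begin{equation}
 Z_n(\pi)=\E_{\delta,r}\exp\sum_{t=1}^n
 \big(r_tW_t(\delta_t)-\tfrac12\rho r_t^2\big)
 \label{eq:Z}
\end{equation}
with respect to $\Pp_0$.

\begin{lemma}\label{lm:rate}
There is a number $I\ge0$ such that $\sup_\pi|\E_0\log Z_n(\pi)+nI|=o(n)$.
Moreover, for all $\pi$ and $v>0$,
\begin{equation}
 \Pp_0\big(|\log Z_n(\pi)-\E_0\log Z_n(\pi)|\ge v\big)
 \le2e^{-v^2/(2n\rho\bar r^2)}.
 \label{eq:conc}
\end{equation}
\end{lemma}
\begin{proof}
As a function of $(\boldsymbol\varepsilon_t)_{t\le n}$, $\log Z_n(\pi)$ is
Lipschitz with constant $\bar r\sqrt{n\rho}$. Gaussian concentration makes it
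sub-Gaussian with this parameter, which gives~\eqref{eq:conc}.

By shift invariance, $a_n=\E_0\log Z_n(\one_x)$ does not depend on $x$, and
$a_n\le0$ by Jensen's inequality. Since $Z_n$ is linear in $\pi$,
\[
 a_n\le\E_0\log Z_n(\pi)\le\E_0\max_x\log Z_n(\one_x)
 \le a_n+\bar r\sqrt{2n\rho\log L}.
\]
Finally, $Z_{n+n'}(\one_0)=Z_n(\one_0)Z'_{n'}(\pi')$, where $\pi'$ depends on
the first $n$ events and $Z'$ is built from the later ones. Thus
$a_{n+n'}\ge a_n+a_{n'}$, and $a_n/n$ has a finite limit $-I\le0$.
\end{proof}

\subsection{Asymptotically optimal policy}
Consider the following \emph{threshold policy}. For each ADR, run the Bayes
filter for the pair (state, mismatch), and let $b_t$ be the resulting
probability that the ADR is operational just before the visits for event $t$.
Flag the ADR once $b_t\le1/2$, and discard its readings until it is visited; the
visit removes the flag. Before each event, visit as many flagged ADRs as
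possible. Note that a flagged ADR always has $b_t\le1/2$.

\begin{theorem}\label{thm:loss}
Fix $\lambda$, $c$ and the observation model, and suppose that $I>0$. Let
$p\to0$, and let $D$ and $M$ vary in any way such that $pD/M\to0$. Then the
minimal loss and the loss of the threshold policy are both
\[
 (1+o(1))\,\frac{\lambda\,p\log(1/p)}{I}.
\]
\end{theorem}
\begin{proof}
Put $n_p=\log(1/p)/I$.

\emph{Lower bound.} Fix a policy, an ADR and $\eta\in(0,1)$, and let
$n=\lfloor(1-\eta)n_p\rfloor$. Let $\cG_t$ be generated by all the random
inputs of the other ADRs, any randomization of the policy, and the random
inputs of this ADR up to the end of event $t$. Let $A_t$ be the event that this
ADR is visited for one of the events $t+1,\dots,t+n$.

Condition on $\cG_t$, with $s_t=1$. Then $A_t$ occurs exactly when the next $n$
vectors of readings that would be recorded without any visit fall in some set
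$\mathcal A$. These readings have law $\Pp_0$ if the ADR fails right after
event $t$. They have law $\Pp_1=Z_n(\one_{\delta_t})\Pp_0$ if it would survive
all $n$ events, which has probability $(1-p)^n\ge1/2$ for small $p$. Hence
$\Pp_1(\mathcal A)\le2\Pp(A_t\mid\cG_t)$. By Lemma~\ref{lm:rate}, for small $p$,
\[
 \Pp_0(\mathcal A)\le\Pp_0\big(Z_n<e^{-(1+\eta)nI}\big)
 +e^{(1+\eta)nI}\Pp_1(\mathcal A)
 \le\eta+2p^{\eta^2-1}\Pp(A_t\mid\cG_t).
\]
A failure right after event $t$ for which $A_t$ does not occur causes $n$
missed events, and different failures cause different ones. Let $N_f$ and $N_v$
be the expected numbers of missed events and of visits up to event $T+n$. Since
$\sum_{t\le T}\Pp(s_t=1)\ge T-N_f$ and $\sum_{t\le T}\Pp(A_t)\le nN_v$,
\[
 N_f\ge(1-\eta)np\,(T-N_f)-2n^2p^{\eta^2}N_v .
\]
For small $p$ we have $2\lambda n^2p^{\eta^2}\le c$, and so
$(1+np)(\lambda N_f+cN_v)\ge(1-\eta)\lambda npT$. As $\eta$ is arbitrary, the
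lower bound follows.

\emph{Upper bound.} Under the threshold policy, a visited ADR is failed with
conditional probability at least $1/2$. Failures occur at rate at most $p$, so
each ADR is visited at rate at most $2p$. The cost of visits is thus
negligible.

Suppose that an unflagged ADR fails right after event $t$. Let $\pi$ be the
filter's law for $\delta_t$ conditional on the ADR being operational. We have
$b_{t+1}\le1-p$. If the readings of the next $n$ events are used and no visit
is made, then Bayes' rule gives
\[
 \frac{1-b_{t+n+1}}{b_{t+n+1}}\ge\frac{1-b_{t+1}}{b_{t+1}Z_n(\pi)}
 \ge\frac p{Z_n(\pi)},
\]
with $Z_n$ computed from those readings. The expected number of events that the
ADR spends failed and unflagged is therefore at most
\begin{equation}
 1+\sum_{n\ge1}\sup_\pi\Pp_0(Z_n(\pi)>p)\le(1+o(1))n_p .
 \label{eq:delay}
\end{equation}
Indeed, by Lemma~\ref{lm:rate} the terms with $n\ge(1+\eta)n_p$ are
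exponentially small in $n$, for each fixed $\eta>0$.

It remains to bound the number $Q_t$ of flagged ADRs left unvisited at event
$t$. Let $N_t$ and $N_t'$ be the sums of $1-b$ over all ADRs before and after
the visits. Then $\E N'_t$ is the expected number of ADRs that miss event $t$.
If $Q_t>0$, then $N_t-N'_t\ge M/2$ and $N_t'\ge Q_t/2$. Hence, in all cases,
\begin{equation}
 N_t^2-N_t'^2\ge MQ_t/2 .
 \label{eq:q1}
\end{equation}
Given the history used by the filter, the beliefs $b_{t+1}$ of different ADRs
are independent. Each has mean $(1-p)b'_t$, where $b_t'$ is the belief after
the visits, and some variance $v_t$. Thus
\begin{equation}
 \E N_{t+1}^2\le\E(N_t'+pD)^2+\sum_{\text{ADRs}}\E v_t .
 \label{eq:q2}
\end{equation}
Also $\E v_t\le\E(1-b_{t+1})^2-\E(1-b_t')^2$, and a visit lowers $(1-b)^2$ by
at most one. So the time average of $\E v_t$ is at most $2p$. Let $\bar N$ and
$\bar Q$ be the upper time averages of $\E N_t'$ and $\E Q_t$. Summing
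\eqref{eq:q1} and \eqref{eq:q2} over $t$ gives
\[
 M\bar Q/2\le2pD\bar N+(pD)^2+2pD,
\]
so $\bar Q=o(\bar N)+O(pD)$. By \eqref{eq:delay},
$\bar N\le(1+o(1))pDn_p+\bar Q$. Hence $\bar N\le(1+o(1))pDn_p$.
\end{proof}

\section{Computing the information rate}
\label{sec:rate}
In this section the clock step $\xi$ has finite support, and the differences of
its possible values generate $\Z$. Let $\kappa=\Var\xi$, let $S$ be the law of
the difference of two independent steps, and let
$\hat S(\theta)=|\E e^{\mathrm i\theta\xi}|^2$. Then
$1-\hat S(\theta)=\kappa\theta^2+O(\theta^4)$, and $1-\hat S(\theta)$ is at
least a positive multiple of $\theta^2$ on $[-\pi,\pi]$. Define the
\emph{effective SNR} $\vt=\vt_1+\vt_2$ by
\begin{equation}
 \vt_1=\rho\Big(\sum_x\phi(x)\Big)^2,\qquad
 \vt_2=\frac{\rho^2}{2L}\sum_{\theta\ne0}
 \big(|\hat\phi(\theta)|^2-|\hat\phi(0)|^2\big)^2
 \bigg[(\E r^2)^2+\frac{2\hat S(\theta)}{1-\hat S(\theta)}\bigg],
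 \label{eq:theta}
\end{equation}
and let
\[
 J(v)=\frac v{2L}+\frac{v^2}{24\kappa}.
\]
Our goal is to show that $I=(1+O(\rho))J(\vt)$. From here on, the constants in
$O(\cdot)$ and the meaning of ``small $\rho$'' depend only on $m$, $\bar r$ and
the law of $\xi$. They do not depend on $L$ or $\phi$.

Clearly $\vt_1=\sum_xR(x)=O(\rho)$ and $\vt_2=O(\rho^2)$. The function
$R^\circ=R-\vt_1\one_0$ sums to zero, and Parseval's identity gives
$\vt_2\ge\frac12\sum_xR^\circ(x)^2\ge\frac12(\rho-\vt_1)^2$. Considering
separately $\vt_1\ge\rho/2$ and $\vt_1<\rho/2$, we obtain
\begin{equation}
 \rho^2\le2\rho\vt_1+8\vt_2 .
 \label{eq:floor}
\end{equation}

\subsection{A one-step expansion}
The unnormalized filter is a nonzero function $z:\Z_L\to[0,\infty)$. Under
$\Pp_0$, one event maps it to
\[
 z^+(x)=\E_{\xi,r}\big[z(x-\xi)e^{rW(x)-\rho r^2/2}\big].
\]
Starting from $z_0=\one_0$, the iterates satisfy $\sum_xz_n(x)=Z_n(\one_0)$.

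Let $C$ be an even function on $\Z_L$ with $\hat C\ge0$. Let $B$ be a centered
Gaussian field with covariance $C(x-x')$, independent of the readings. Define
\[
 \Phi(z)=\E_B\log\sum_xz(x)e^{B(x)},\qquad
 \cD\Phi(z)=\E_0\Phi(z^+)-\Phi(z).
\]
Given $B$, draw $x_1,x_2,\dots$ independently from the probability vector
$\mu\propto ze^B$. Attach to each $x_j$ an independent copy $(\xi_j,r_j)$ of
$(\xi,r)$. We call the triples $(x_j,\xi_j,r_j)$ \emph{replicas}, and write
$\av\cdot$ for the expectation over both $B$ and the replicas. With
$x_{jk}=x_j-x_k$ and $\xi_{jk}=\xi_j-\xi_k$, let
\[
 \Gamma_{jk}=C(x_{jk}+\xi_{jk})-C(x_{jk})+r_jr_kR(x_{jk}+\xi_{jk}).
\]

\begin{lemma}\label{lm:step}
If $|\Gamma_{12}|\le\gamma\le1$ for all values of the replicas, then for every
$z$,
\[
 \cD\Phi(z)=-\tfrac12\av{\Gamma_{12}}
 -\tfrac14\av{\Gamma_{12}^2-4\Gamma_{12}\Gamma_{13}+3\Gamma_{12}\Gamma_{34}}
 +O\big(\gamma\av{\Gamma_{12}^2}\big).
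\]
The constant is absolute, and no assumption on the law of $\xi$ is needed.
\end{lemma}
\begin{proof}
Let $B'$ be an independent copy of $B$. For $u\in[0,1]$ put
\[
 H_u(x,\xi,r)=\sqrt{1-u}\,B(x)+\sqrt u\,\big(B'(x+\xi)+rW(x+\xi)\big),
\]
\[
 f(u)=\E\log\sum_xz(x)\,\E_{\xi,r}\exp\big(H_u-\tfrac12\Var H_u\big),
\]
where $\Var H_u=C(0)+u\rho r^2$ is the variance at fixed $(x,\xi,r)$. Then
$\cD\Phi(z)=f(1)-f(0)$. Let $\av\cdot_u$ denote the expectation when, given the
fields, the replicas are drawn independently in proportion to the weights in
$f(u)$. Thus $\av\cdot_0=\av\cdot$.

The $u$-derivative of the covariance of $H_u$ between replicas $j$ and $k$ is
$\Gamma_{jk}$. Gaussian integration by parts (cf.~\cite[Ch.~1]{Tal}) gives
$f'(u)=-\frac12\av{\Gamma_{12}}_u$ and, for a bounded function $F$ of $h$
replicas,
\begin{equation}
 \frac{d}{du}\av F_u=\Big\langle F\Big(\sum_{j<k\le h}\Gamma_{jk}
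 -h\sum_{j\le h}\Gamma_{j,h+1}
 +\frac{h(h+1)}2\Gamma_{h+1,h+2}\Big)\Big\rangle_u .
 \label{eq:ibp}
\end{equation}
The diagonal terms $\Gamma_{jj}$ are absent because they cancel against the
derivative of $\frac12\Var H_u$. In particular,
\begin{equation}
 \Big|\frac d{du}\av F_u\Big|\le2h^2\gamma\av{|F|}_u ,
 \label{eq:gron}
\end{equation}
and, by the symmetry of the replicas,
\[
 f''(u)=-\tfrac12
 \av{\Gamma_{12}^2-4\Gamma_{12}\Gamma_{13}+3\Gamma_{12}\Gamma_{34}}_u .
\]
By \eqref{eq:gron} and the Cauchy--Schwarz inequality,
$f'''(u)=O(\gamma\av{\Gamma_{12}^2}_u)$. By \eqref{eq:gron} and Gronwall's
inequality, $\av{\Gamma_{12}^2}_u\le e^8\av{\Gamma_{12}^2}_0$. Taylor's formula
at $u=0$ completes the proof.
\end{proof}

We will express all errors through two statistics of $\mu$:
\[
 q=\av{\one_0(x_{12})}=\frac1L\sum_\theta\E|\hat\mu(\theta)|^2,\qquad
 d=q-\av{\one_0(x_{12}+\xi_{12})}
  =\frac1L\sum_\theta(1-\hat S(\theta))\,\E|\hat\mu(\theta)|^2 .
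\]
The first measures how concentrated $\mu$ is, the second how rough it is, and
$0\le d\le q$. For a function $F$ on $\Z_L$ let
$\|F\|=\sum_x(1+|x|^2)|F(x)|$. We have
$\av{F(x_{12})}=L^{-1}\sum_\theta\hat F(\theta)\E|\hat\mu(\theta)|^2$, and
$|\hat F(\theta)-\hat F(0)|\le\theta^2\|F\|$ when $F$ is even. Therefore
\begin{equation}
 |\av{F(x_{12})}|\le q\sum_x|F(x)|,\qquad\text{and}\qquad
 \av{F(x_{12})}=q\sum_xF(x)+O(\|F\|d)\quad\text{for even }F.
 \label{eq:local}
\end{equation}

\subsection{Choice of the Gaussian field}
For parameters $|\alpha-1|\le\frac12$, $0\le w\le2\vt_2$ and $0\le\tau\le\rho$,
define $C$ by $\hat C(0)=\tau$ and
\begin{equation}
 \hat C(\theta)=\frac{\hat S(\theta)}{1-\hat S(\theta)}
 \big(\alpha\hat R(\theta)+w\big)+\tau\ \ge0,\qquad\theta\ne0 .
 \label{eq:C}
\end{equation}
For $\alpha=1$ and $w=\tau=0$, this is the stationary covariance of the
linearized filter. The parameter $w$ accounts for the noise generated at second
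order, and $\tau$ will be used to control $d$.

\begin{lemma}\label{lm:drift}
Let $\vt'=\alpha\vt_1+w$ and $\epsilon=\rho+|\alpha-1|$. For small $\rho$,
uniformly in $z$ and in the parameters,
\[
 \cD\Phi(z)=-J(\vt')-\tfrac12(\vt-\vt')q+\tfrac12\tau d
 +O\big(\rho\epsilon\,d+(\rho\vt_1+\rho^2\epsilon+\rho\tau)\,q+\rho\vt^2\big).
\]
\end{lemma}
\begin{proof}
We evaluate the terms of Lemma~\ref{lm:step}.

\emph{First-order term.} Averaging $\Gamma_{12}$ over the steps and magnitudes
gives $(S*C-C+S*R)(x_{12})$. The Fourier transform of this function is
\[
 \hat S\,\big((1-\alpha)\hat R-w\big)-\tau(1-\hat S)+\vt'\one_{\{\theta=0\}} .
\]
The first summand equals $\vt_1-\vt'+O(\rho\epsilon\theta^2)$. Hence
\begin{equation}
 \av{\Gamma_{12}}=\vt'/L+(\vt_1-\vt')q-\tau d+O(\rho\epsilon d).
 \label{eq:first}
\end{equation}

\emph{Decomposition of $\Gamma$.} Let $G(x)=-x(L-x)/(2L)$ for $0\le x\le L$.
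Its second difference on $\Z_L$ is $1/L-\one_0$, so
$\hat G(\theta)=1/(2-2\cos\theta)$ for $\theta\ne0$. Up to an additive
constant,
\begin{equation}
 C=C_0+(\vt'/\kappa)G+C_1,
 \label{eq:split}
\end{equation}
where
\[
 \hat C_0=\frac{\hat S\hat R^\circ}{1-\hat S},\qquad
 \hat C_1=(\alpha-1)\hat C_0
 +\vt'\bigg[\frac{\hat S}{1-\hat S}-\frac1{\kappa(2-2\cos\theta)}\bigg]+\tau .
\]
The singularities at $\theta=0$ are removable. For $\hat C_0$ this holds
because $\hat R^\circ$ is a combination of the functions $\cos n\theta-1$,
$1\le n<m$, with coefficients $O(\rho)$. In the bracket the two double poles
cancel. Thus $C_0$ and $C_1$ are periodizations of rapidly decaying sequences
on $\Z$. Periodization does not increase $\|\cdot\|$, so
\[
 \|C_0\|+\|R^\circ\|=O(\rho),\qquad \|C_1\|=O(a),\qquad
 a:=\rho|\alpha-1|+\vt+\tau=O(\rho).
\]
Let $g(x)=x/L-1/2$ for $0<x<L$, and $g(0)=0$. This is an odd function on
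$\Z_L$. Put $g_{jk}=g(x_{jk})$ and write $\Gamma_{jk}=U_{jk}+V_{jk}+Y_{jk}$,
where
\[
 U_{jk}=C_0(x_{jk}+\xi_{jk})-C_0(x_{jk})+r_jr_kR^\circ(x_{jk}+\xi_{jk}),\qquad
 V_{jk}=(\vt'/\kappa)\,\xi_{jk}\,g_{jk}.
\]
For a bounded integer $\eta$, the quantity $G(x+\eta)-G(x)-\eta g(x)$ equals
$\eta^2/(2L)$ when $|x|>|\eta|$, and is bounded otherwise. Hence, for fixed
steps and magnitudes, the sum of $|Y_{12}|$ over $x_{12}\in\Z_L$ is $O(a)$. The
same sum for $|U_{12}|$ is $O(\rho)$. By \eqref{eq:local},
\begin{equation}
 |U_{12}|=O(\rho),\quad \av{|U_{12}|}=O(\rho q),\quad |V_{12}|=O(\vt),\quad
 |Y_{12}|=O(a),\quad \av{|Y_{12}|}=O(aq).
 \label{eq:sizes}
\end{equation}
So Lemma~\ref{lm:step} applies with $\gamma=O(\rho)$, and its remainder is
$O(\rho^3q+\rho\vt^2)$. In its second-order term, every product that contains a
factor $Y$, or both a factor $U$ and a factor $V$, has expectation
$O(\rho aq)$. These errors are admissible, because
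$\rho a=O(\rho\vt_1+\rho^2\epsilon+\rho\tau)$.

\emph{Products of two $U$'s.} As a function of $x_{12}$, $U_{12}$ has Fourier
transform
\[
 e^{\mathrm i\theta\xi_{12}}(\hat C_0+r_1r_2\hat R^\circ)-\hat C_0 .
\]
This vanishes at $\theta=0$. Averaged over the steps and magnitudes, it has
mean $\hat S(\hat C_0+\hat R^\circ)-\hat C_0=0$ and mean squared modulus
$2\hat C_0\hat R^\circ+(\E r^2)^2(\hat R^\circ)^2$. The zero mean gives
$\av{U_{12}U_{34}}=0$. The function
$x\mapsto\E[U_{12}^2\mid x_{12}=x]$ is even and has norm $O(\rho^2)$. By
Parseval's identity and \eqref{eq:theta}, its sum is $2\vt_2$. So
\eqref{eq:local} gives $\av{U_{12}^2}=2\vt_2q+O(\rho^2d)$.

Next, let $F(x)=\E[U_{12}\mid x_{12}=x,\xi_1,r_1]$. Then $\hat F(0)=0$ and
$\|F\|=O(\rho)$, so $|\hat F|^2=O(\rho^2(1-\hat S))$. Given $B$ and the first
replica, the mean of $U_{12}U_{13}$ is
\[
 (F*\mu)(x_1)^2\le\sum_x(F*\mu)(x)^2
 =\frac1L\sum_\theta|\hat F|^2|\hat\mu|^2 .
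\]
Thus $\av{U_{12}U_{13}}=O(\rho^2d)$, and altogether
\begin{equation}
 \av{U_{12}^2-4U_{12}U_{13}+3U_{12}U_{34}}=2\vt_2q+O(\rho^2d).
 \label{eq:UU}
\end{equation}

\emph{Products of two $V$'s.} We have $\E\xi_{12}^2=2\kappa$,
$\E\xi_{12}\xi_{13}=\kappa$ and $\E\xi_{12}\xi_{34}=0$. Since $g$ is odd and
the replicas are exchangeable,
\[
 \av{V_{12}^2-4V_{12}V_{13}+3V_{12}V_{34}}
 =\frac{\vt'^2}\kappa\av{2g_{12}^2-4g_{12}g_{13}}
 =\frac{2\vt'^2}{3\kappa}\av{(g_{12}+g_{23}+g_{31})^2}.
\]
If $x_1,x_2,x_3$ are distinct, then the representatives of
$x_{12},x_{23},x_{31}$ in $(0,L)$ add up to $L$ or to $2L$. In that case
$g_{12}+g_{23}+g_{31}=\pm1/2$, wherever the points lie. Otherwise the sum is
zero, and this has probability at most $3q$. Hence
\begin{equation}
 \av{V_{12}^2-4V_{12}V_{13}+3V_{12}V_{34}}=\frac{\vt'^2}{6\kappa}+O(\vt^2q),
 \label{eq:VV}
\end{equation}
where $\vt^2q=O(\rho aq)$. Substituting \eqref{eq:first}, \eqref{eq:UU} and
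\eqref{eq:VV} in Lemma~\ref{lm:step} gives the claim.
\end{proof}

\subsection{The rate at low SNR}
We have no information about the values that $q$ and $d$ take along the filter.
Instead, we choose the parameters so that both appear with a known sign.

\begin{theorem}\label{thm:rate}
There are constants $\rho_0,K_0>0$, depending only on $m$, $\bar r$ and the law
of the clock step, such that for all $0<\rho\le\rho_0$, all $L\ge\max\{m,2\}$
and all shapes $\phi$,
\[
 (1-K_0\rho)\Big(\frac{\vt}{2L}+\frac{\vt^2}{24\kappa}\Big)\le I\le
 (1+K_0\rho)\Big(\frac{\vt}{2L}+\frac{\vt^2}{24\kappa}\Big),
\]
where $\vt=\vt_1+\vt_2$ is given by \eqref{eq:theta}.
\end{theorem}
\begin{proof}
We treat the two bounds together. The upper signs below give the lower bound on
$I$, and the lower signs give the upper bound. For constants $A_1,A_2,A_3$ to
be chosen, set
\[
 \alpha=1\mp A_1\rho,\qquad \tau=A_2\rho^2,\qquad w=(1\mp A_3\rho)\vt_2 .
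\]
These values are admissible once $\rho$ is small in terms of the $A_i$, and
$\vt-\vt'=\pm\rho(A_1\vt_1+A_3\vt_2)$. Let $\Phi_\tau$ be the functional with
these parameters, and let $\Phi_0$ be the one with $\tau$ replaced by $0$. Put
\[
 \Psi=\Phi_0\pm(\Phi_0-\Phi_\tau).
\]

Fix $z$, and let $(q,d)$ and $(q_\tau,d_\tau)$ be the statistics for $\Phi_0$
and $\Phi_\tau$. The two covariances differ by $\tau\one_0$. Interpolating
between the two fields, we get \eqref{eq:ibp} with
$\Gamma_{jk}=\tau\one_0(x_{jk})$. By \eqref{eq:gron}, the mean of a nonnegative
function of two replicas changes by a factor between $e^{-8\tau}$ and
$e^{8\tau}$. Therefore $q_\tau=q+O(\tau q)$ and $d_\tau=d+O(\tau q)$.

Now apply Lemma~\ref{lm:drift} to both functionals. Replacing $(q_\tau,d_\tau)$
by $(q,d)$ costs at most $\rho^4q$ times a constant depending on the $A_i$,
which is less than $\rho^3q$ for small $\rho$. We obtain
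\[
 \cD\Psi(z)=-J(\vt')\mp\tfrac12\rho(A_1\vt_1+A_3\vt_2)\,q
 \mp\tfrac12A_2\rho^2d+\mathcal E,
\]
\[
 |\mathcal E|\le K\big[(1+A_1)\rho^2d+\rho\vt_1q+(1+A_1+A_2)\rho^3q
 +\rho\vt^2\big],
\]
where $K$ does not depend on the $A_i$. Choose, in this order,
\[
 A_1=4K,\qquad A_2=2K(1+A_1),\qquad K'=K(1+A_1+A_2),\qquad A_3=16K'.
\]
The error in $d$ is then at most $\frac12A_2\rho^2d$. By \eqref{eq:floor}, if
$2K'\rho\le K$, the error in $q$ is at most
\[
 \big[(K+2K'\rho)\rho\vt_1+8K'\rho\vt_2\big]q
 \le\tfrac12\rho(A_1\vt_1+A_3\vt_2)\,q .
\]
Hence $\pm(\cD\Psi(z)+J(\vt'))\le K\rho\vt^2$. Since $\vt'=(1+O(\rho))\vt$ and
$\vt^2\le24\kappa J(\vt)$, there is a constant $K_0$ such that
\begin{equation}
 \pm\big(\cD\Psi(z)+J(\vt)\big)\le K_0\rho J(\vt)\qquad\text{for every }z.
 \label{eq:pointwise}
\end{equation}

It remains to compare $\Psi(z_n)$ with $\log Z_n(\one_0)$. The function $z_n$
is supported on a set $X_n$ of points with $|x|=O(n)$. By \eqref{eq:split},
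$\Var(B(x)-B(0))=2(C(0)-C(x))=O(n)$ on $X_n$. Jensen's inequality and the
Gaussian maximal inequality show that, for $\Phi\in\{\Phi_0,\Phi_\tau\}$ and
$n\ge2$,
\[
 0\le\Phi(z_n)-\log Z_n(\one_0)\le\E\max_{x\in X_n}\big(B(x)-B(0)\big)
 =O\big(\sqrt{n\log n}\big).
\]
The coefficients of $\Phi_0$ and $\Phi_\tau$ in $\Psi$ add up to one, and
$\Psi(z_0)=0$. Summing \eqref{eq:pointwise} along $z_0,\dots,z_{n-1}$ for each
choice of sign yields
\begin{equation}
 \big|\E_0\log Z_n(\one_0)+nJ(\vt)\big|
 \le K_0\rho\,nJ(\vt)+O\big(\sqrt{n\log n}\big),
 \label{eq:finite}
\end{equation}
uniformly in $L$. Divide by $n$ and let $n\to\infty$.
\end{proof}

The theorem locates two crossovers. The range of the mismatch stops mattering
once $L$ exceeds $12\kappa/\vt$. A partial rebound behaves like pure shifting
once the net response $|\sum_x\phi(x)|$ falls below order $\sqrt\rho$.

The same estimate covers a mismatch that ranges over all of $\Z$. Define $Z_n$
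by \eqref{eq:Z} with $\Z$ in place of $\Z_L$, and let
$I_\infty=-\lim_nn^{-1}\E_0\log Z_n(\one_0)$. The limit exists by the
superadditivity used in Lemma~\ref{lm:rate}.

\begin{corollary}\label{cor:line}
If $\sum_x\phi(x)=0$, then as $\rho\to0$,
\[
 I_\infty=(1+O(\rho))\,\frac{\rho^4}{24\kappa}
 \bigg(\frac1{4\pi}\int_{-\pi}^{\pi}|\hat\phi(\theta)|^4
 \Big[(\E r^2)^2+\frac{2\hat S(\theta)}{1-\hat S(\theta)}\Big]d\theta\bigg)^2 .
\]
\end{corollary}
\begin{proof}
For fixed $n$ and all large $L$, the law of $Z_n(\one_0)$ is the same on $\Z_L$
and on $\Z$. Here $\vt_1=0$, and $\vt_2$ is a Riemann sum of a continuous
function. Let $L\to\infty$ in \eqref{eq:finite}, then divide by $n$ and let
$n\to\infty$.
\end{proof}

For example, take $r\equiv1$ and $\phi=(1,-1)/\sqrt2$, and let $\xi$ be uniform
on $\{0,1\}$. Then $\kappa=1/4$, $|\hat\phi|^2=1-\cos\theta$ and
$\hat S=(1+\cos\theta)/2$. The integrand is $(1-\cos\theta)(3+\cos\theta)$, so
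\[
 I_\infty=\tfrac{25}{96}\rho^4+O(\rho^5).
\]
After a shear, this is the simple random walk polymer whose environment is the
normalized spatial difference of an IID standard normal field. Its quenched
minus annealed free energy is thus $-\frac{25}{96}\beta^8+O(\beta^{10})$.

\section{Comparison with other clocks and policies}
\subsection{Constant mismatch}
Suppose that $\xi\equiv0$. By Lemma~\ref{lm:rate}, $I$ does not depend on the
prior of $\delta_0$, and $Z_n(\one_0)$ is a product of IID factors.
Lemma~\ref{lm:step} with $C=0$ and $z=\one_0$ gives $I=\rho/2+O(\rho^2)$ for
every shape. To first order in $p$, an unknown but constant mismatch therefore
costs nothing, and shedding and shifting are equally easy to monitor.

\subsection{Event-by-event policies}
Call a policy \emph{event-by-event} if it uses each vector
$\mathbf y-\mathbf x_t$ only through functions that are invariant under cyclic
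shifts. This class contains the cyclic version of the approach in~\cite{AI},
where the mismatch is given a uniform prior at every event and only the belief
about the ADR is carried forward. Let
\[
 \vt_0=\vt_1+\tfrac12(\E r^2)^2\sum_xR(x)^2 .
\]

\begin{corollary}\label{cor:forget}
Let the clock drift as in Section~\ref{sec:rate}, and fix a small $\rho$. In
the limit of Theorem~\ref{thm:loss}, the ratio of the least loss of an
event-by-event policy to the minimal loss converges to
\[
 (1+O(\rho))\,\frac{\vt}{\vt_0}\Big(1+\frac{\vt L}{12\kappa}\Big).
\]
Moreover, $\vt/\vt_0\ge1-O(\rho)$.
\end{corollary}
\begin{proof}
Given $s_t$ and the past, the law of a shift-invariant function of
$\mathbf y-\mathbf x_t$ does not depend on $\delta_t$. An event-by-event policy
therefore has the same loss as it has in the model where $\xi$ is uniform on
$\Z_L$. In that model the threshold policy is itself event-by-event, and $Z_n$
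is a product of IID factors. By Theorem~\ref{thm:loss}, the ratio converges to
$I/I_0$, where $I_0=-\E_0\log Z_1(\pi)$ and $\pi$ is uniform.

Apply Lemma~\ref{lm:step} with $C=0$ and $z=\pi$. We have
$\av{\Gamma_{12}}=\vt_1/L$ and
$\av{\Gamma_{12}^2}=(\E r^2)^2\sum_xR(x)^2/L$, while the other two products
have mean $O(\vt_1^2/L^2)$. Hence $I_0=(1+O(\rho))\vt_0/(2L)$, and
Theorem~\ref{thm:rate} gives the ratio. Finally,
$\sum_xR(x)^2\le\sum_xR^\circ(x)^2+2\rho\vt_1$, so
$\vt_0\le\vt+O(\rho\vt_1)$.
\end{proof}

\subsection{Periodic review policies}
Visiting an ADR once every $n$ events has loss
\[
 \frac cn+\lambda\Big(1-\frac{1-(1-p)^n}{np}\Big),
\]
whose minimum over $n$ is $(1+o(1))\sqrt{2c\lambda p}$. For any fixed small
$\rho$, Theorems~\ref{thm:loss} and~\ref{thm:rate} show that the loss of the
threshold policy has the smaller order $p\log(1/p)$. Its coefficient stays
bounded as $L$ grows, even if the load is only shifted. For event-by-event
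policies the coefficient grows linearly in $L$.

\section{Conclusions}
We determined the first-order cost of a drifting meter clock for the
maintenance of ADRs that fail rarely and are observed at low SNR. A utility
that tracks the clock can detect failures at a rate that stays positive however
large the range of the mismatch is. For a large range this rate is quadratic in
the SNR if load is shed and quartic if load is shifted, and
Theorem~\ref{thm:rate} gives the constant in these and all intermediate cases.
A utility that estimates the mismatch afresh at each event pays an additional
factor that grows linearly with the range.

The results are asymptotic. The limit $p\to0$ is taken with the observation
model fixed, and the range of SNR in Theorem~\ref{thm:rate} depends on the
length of the response and on the law of the clock step. We make no claim about
the accuracy of the formula at the parameter values used in the experiments
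of~\cite{AI}.

\end{document}
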